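# Strong duality for Wolfe type multiobjective second order symmetric programs over cones with possibly singular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong duality theorem of Ahmad and Husain [European Journal of Operational Research 204 (2010) 402–409] assumes a nonsingular Hessian, linearly independent gradients and two conditions on third derivatives. We consider $C^2$ kernels that are defined for all values of the second variable and satisfy the second order invexity hypotheses of weak duality for every weight. Under a Slater type qualification, which is weaker than nonsingularity, the four assumptions are replaced by one condition. It is necessary and sufficient for a weakly efficient solution to have a dual solution with the same first component and the same value. The dual weight may differ from the primal weight. It is nonnegative, and can be taken positive at properly efficient solutions. The condition always holds for scalar kernels and for kernels quadratic in the second variable, but it can fail in general. A companion theorem for kernels on arbitrary open sets contains the theorem of Ahmad and Husain.

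*Keywords:* Multiobjective programming; Symmetric duality; Second order invexity; Cone constraints; Newton decrement

## 1. Introduction

Symmetric duality began with the quadratic programs of Dorn [5]. Dantzig et al. [3] extended it to convex–concave kernels, and Bazaraa and Goode [2] to cone constraints. Second order duals are due to Mangasarian [16] and Mond [17]. Gulati et al. [8] studied scalar second order symmetric pairs over cones, while Yang et al. [23] and Gupta and Kailey [11] treated Wolfe type multiobjective pairs. Ahmad and Husain [1] combined these two settings.

Later work added ordering cones [10], nondifferentiable terms [9,12] or both, and higher order pairs have also been studied [22]. Debnath et al. [4] removed one hypothesis from a higher order theorem of Mond–Weir type. The strong duality theorems known to us for Wolfe type multiobjective second order pairs follow one pattern. A nonsingular Hessian identifies the multiplier of the constraint, an independence assumption identifies the multiplier of the objective, and further conditions force the second order variable $p$ to vanish.

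We show that second order invexity itself supplies much of this regularity. If the kernel is defined for all $y$, then every finite, positively weighted inner maximum is realized by a feasible point with $p=0$. At that point the Hessian is singular only in directions along which the kernel is affine. Under a Slater type qualification, a fixed point argument handles these directions. The result is an exact criterion for strong duality with the first component unchanged, in which the dual weight may vary in the closed simplex.

The paper has five sections. Section 2 gives the definitions and discusses the theorem of [1]. Section 3 contains the weak, strong and converse duality theorems. Section 4 lists cases in which the criterion holds automatically and gives examples that mark the limits of the results. Section 5 concludes.

## 2. Notations and preliminaries

The relations $\geqq$ and $>$ between vectors are componentwise. Let $e=(1,\dots,1)^T\in R^k$ and
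$$\Delta=\{\lambda\in R^k:\lambda\geqq0,\ \lambda^Te=1\},\qquad \Delta^\circ=\{\lambda\in\Delta:\lambda>0\}.$$

**Definition 1.** Let $\bar z$ be feasible for a program that minimizes a vector function $F$, and let $z$ range over the feasible points. The point $\bar z$ is *weakly efficient* if $F(z)<F(\bar z)$ never holds, and *efficient* if $F(z)\leqq F(\bar z)$ implies equality. It is *properly efficient* [7] if there is $M>0$ such that, whenever $F_i(z)<F_i(\bar z)$, some $j$ satisfies $F_i(\bar z)-F_i(z)\le M(F_j(z)-F_j(\bar z))$. For maximization the inequalities are reversed.

**Definition 2.** The *polar* of a cone $C$ is $C^*=\{w:w^Ta\le0\text{ for all }a\in C\}$.

**Definition 3** (cf. [1,8]). Let $C$ be a closed convex cone contained in an open set $S$. A function $f\in C^2(S)$ is *second order invex over $C$* if for all $a\in C$ and $b\in S$ there is a vector $\eta(a,b)$ with $\eta(a,b)+b\in C$ and
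$$f(a)-f(b)\ge\eta(a,b)^T[\nabla f(b)+\nabla^2f(b)r]-\tfrac12r^T\nabla^2f(b)r\quad\text{for all }r.\tag{1}$$

**Remark 1.** The right side of (1) is bounded above in $r$, so $\nabla^2f$ is positive semidefinite on $S$. Convex quadratic functions satisfy Definition 3 with $\eta=a-b$. Intrinsic descriptions of classes of this kind are given by Zălinescu [24].

In [1] the requirement $\eta(a,b)+b\in C$ is stated for $b\in C$ only, but the proof of weak duality uses it for $b\in S$. Example 4 shows that the wider requirement is needed.

Let $C_1\subseteq S_1\subseteq R^n$ and $C_2\subseteq S_2\subseteq R^m$, where $C_1,C_2$ are closed convex cones, possibly with empty interior, and $S_1,S_2$ are open. Let $K:S_1\times S_2\to R^k$ be of class $C^2$. Put $L_\lambda=\lambda^TK$ and
$$W=\nabla_yL_\lambda(x,y)+\nabla_{yy}L_\lambda(x,y)p,\qquad V=\nabla_xL_\lambda(u,v)+\nabla_{xx}L_\lambda(u,v)q.$$
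The mixed Hessian $\nabla_{xy}L_\lambda$ is an $n\times m$ matrix. The pair of Ahmad and Husain [1] is

$$\begin{aligned}
\textbf{(WP)}\quad&\text{Minimize}&&F(x,y,\lambda,p)=K(x,y)-\big[y^TW+\tfrac12p^T\nabla_{yy}L_\lambda(x,y)p\big]e\\
&\text{subject to}&&W\in C_2^*,\quad x\in C_1,\quad\lambda\in\Delta^\circ;\\[4pt]
\textbf{(WD)}\quad&\text{Maximize}&&G(u,v,\lambda,q)=K(u,v)-\big[u^TV+\tfrac12q^T\nabla_{xx}L_\lambda(u,v)q\big]e\\
&\text{subject to}&&-V\in C_1^*,\quad v\in C_2,\quad\lambda\in\Delta^\circ.
\end{aligned}$$

For $\alpha\in\Delta$, we write $(\mathrm{WP}_\alpha)$ and $(\mathrm{WD}_\alpha)$ for the programs in which $\lambda\in\Delta^\circ$ is replaced by $\lambda=\alpha$.

Theorem 2 of [1] concerns a weakly efficient solution $(\bar x,\bar y,\bar\lambda,\bar p)$ of (WP). With derivatives taken at $(\bar x,\bar y)$, it assumes:

- **(A1)** $\nabla_{yy}L_{\bar\lambda}$ is nonsingular;
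- **(A2)** $\nabla_yK_1,\dots,\nabla_yK_k$ are linearly independent;
- **(A3)** $\nabla_y(\nabla_{yy}L_{\bar\lambda}\bar p)\bar p\notin\operatorname{span}\{\nabla_yK_1,\dots,\nabla_yK_k\}\setminus\{0\}$;
- **(A4)** $\bar p\ne0$ implies $\nabla_y(\nabla_{yy}L_{\bar\lambda}\bar p)\bar p\ne0$.

It concludes that $(\bar x,\bar y,\bar\lambda,0)$ is feasible for $(\mathrm{WD}_{\bar\lambda})$ with the same value, and is weakly efficient there under the hypotheses of weak duality.

**Remark 2.** These assumptions are restrictive in three ways.

(i) The proof in [1] derives $\bar p=0$ from (A1), (A3) and (A4), while (A3) and (A4) are trivial when $\bar p=0$. Given (A1), they therefore say exactly that $\bar p=0$.

(ii) (A1) excludes every Lagrangian kernel $f(x)+[y^Tg(x)]e$.

(iii) (A2) excludes $k>m$. When $\bar p=0$ it also excludes $C_2=R^m$, since feasibility then gives $\nabla_yL_{\bar\lambda}=0$.

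## 3. Wolfe type second order symmetric duality

We use the following hypotheses.

- **(H1)** $L_\lambda(\cdot,v)$ is second order invex over $C_1$ for all $\lambda\in\Delta$ and $v\in C_2$.
- **(H2)** $-L_\lambda(x,\cdot)$ is second order invex over $C_2$ for all $\lambda\in\Delta$ and $x\in C_1$.

The vectors $\eta$ may depend on $\lambda$ and on the fixed variable. If they do not depend on $\lambda$, it is enough to check $\lambda\in\Delta^\circ$, by continuity. Set
$$\varphi_\lambda(x)=\sup_{v\in C_2}L_\lambda(x,v)\in(-\infty,+\infty].$$
This is convex and lower semicontinuous in $\lambda$. We first record the weak duality argument of [1] in the form needed later.

**Theorem 1** (Weak duality). *Let $\lambda\in\Delta$.*

*(i) If $(x,y,\lambda,p)$ is feasible for $(\mathrm{WP}_\lambda)$ and $-L_\lambda(x,\cdot)$ is second order invex over $C_2$, then*
$$\lambda^TF(x,y,\lambda,p)\ge\varphi_\lambda(x).\tag{2}$$

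*(ii) If $(u,v,\lambda,q)$ is feasible for $(\mathrm{WD}_\lambda)$ and $L_\lambda(\cdot,v)$ is second order invex over $C_1$, then $\lambda^TG(u,v,\lambda,q)\le L_\lambda(x,v)$ for all $x\in C_1$.*

*When both parts apply, $\lambda^TG\le\lambda^TF$.*

**Proof.** In (1), suppose that $\omega=\nabla f(b)+\nabla^2f(b)r\in-C^*$. Then $\eta^T\omega\ge-b^T\omega$, so
$$f(a)\ge f(b)-b^T\omega-\tfrac12r^T\nabla^2f(b)r\qquad(a\in C).$$
Apply this to $f=-L_\lambda(x,\cdot)$ and to $f=L_\lambda(\cdot,v)$. □

The next notion lets us treat weak and proper efficiency together. Let $A\subseteq\Delta$ be nonempty, compact and convex. Call a feasible point $\bar z$ of (WP) *$A$-minimal* if no feasible $z$ satisfies $\alpha^T(F(z)-F(\bar z))<0$ for all $\alpha\in A$. This depends only on the value $F(\bar z)$, and for $A=\Delta$ it is weak efficiency.

A properly efficient point is $A$-minimal for
$$A=\{\alpha\in\Delta:\alpha\geqq\varepsilon e\},\qquad\varepsilon=\frac1{k(M+1)}\tag{3}$$
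(cf. Henig [14]). Indeed, suppose that $\xi=F(z)-F(\bar z)$ has a negative component. Definition 1, applied to the smallest component, gives $j$ with $\xi_j>0$ and $\xi_i\ge-M\xi_j$ for all $i$. The weight with $\alpha_i=\varepsilon$ for $i\ne j$ then has $\alpha^T\xi\ge0$.

For a given $\bar x\in C_1$, define the closed convex cone
$$P=\{\xi:\xi^T(x-\bar x)\ge0\text{ for all }x\in C_1\}=\{\xi\in-C_1^*:\xi^T\bar x=0\}.$$

Strong duality rests on three lemmas. The first is a Fritz John rule that needs no third derivatives. Its proof through Brouwer's theorem follows the method of Halkin [13].

**Lemma 1.** *Let $z_0=(\bar x,y,\bar\lambda,0)$ be $A$-minimal, and let $w=\nabla_yL_{\bar\lambda}(\bar x,y)$. Then there are $\theta\ge0$, $\alpha\in A$ and $\beta\in C_2$, with $(\theta,\beta)\neq0$, such that $h=\beta-\theta y$ satisfies, at $(\bar x,y)$,*
$$\beta^Tw=0,\qquad\nabla_{yy}L_{\bar\lambda}h=0,\qquad\theta(\nabla_yL_\alpha-w)=0,\tag{4}$$
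$$h^T\nabla_yK_1=\dots=h^T\nabla_yK_k,\tag{5}$$
$$\theta\nabla_xL_\alpha+\nabla_{xy}L_{\bar\lambda}h\in P.\tag{6}$$

**Proof.** The map $\Psi=(F-F(z_0),W)$ is continuous. It is differentiable at $z_0$, because the continuous second derivatives of $K$ occur only multiplied by $p$, which vanishes at $z_0$. Put
$$\ell(z)=\Psi(z_0)+\Psi'(z_0)(z-z_0),\qquad D=C_1\times R^m\times\Delta^\circ\times R^m,$$
$$N=\{\xi:\alpha^T\xi<0\text{ for all }\alpha\in A\},\qquad\Omega=N\times C_2^*.$$

Suppose that $0$ is interior to the convex set $\ell(D)-\Omega$. Choose a simplex $T$ in this set with $0\in\operatorname{int}T$. Interpolation from its vertices gives affine maps $\zeta:T\to D$ and $\omega:T\to\Omega$ with $\ell(\zeta(s))-\omega(s)=s$. For small $t>0$, put
$$z_t(s)=(1-t)z_0+t\zeta(s)\in D,\qquad\omega_t(s)=(1-t)\Psi(z_0)+t\omega(s)\in\Omega.$$
The continuous map $s\mapsto s-t^{-1}[\Psi(z_t(s))-\omega_t(s)]$ tends to $0$ uniformly on $T$ as $t\downarrow0$. For small $t$ it maps $T$ into $T$ and so has a fixed point. There $\Psi(z_t(s))\in\Omega$, contrary to $A$-minimality.

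Hence some $(a,\beta)\ne0$ is nonnegative on $\ell(D)-\Omega$. The closure of $N$ is the polar of the closed convex cone generated by $A$. It follows that $a=\theta\alpha$ with $\theta\ge0$ and $\alpha\in A$, that $\beta\in C_2$, and that $(a,\beta)^T\ell\ge0$ on $D$. At $z_0$ this gives $\beta^Tw\ge0$, so $\beta^Tw=0$.

Thus the derivative of $\theta\alpha^TF+\beta^TW$ at $z_0$ is nonnegative on $D-z_0$. Its partial derivatives in $p$ and $y$ are $\nabla_{yy}L_{\bar\lambda}h$ and $\theta(\nabla_yL_\alpha-w)+\nabla_{yy}L_{\bar\lambda}h$. Both must vanish, which proves (4). The derivative in $\lambda_i$ is $h^T\nabla_yK_i$, and $\bar\lambda>0$ gives (5). The derivative in $x$ gives (6). □

The second lemma replaces (A1). Its hypothesis bounds the optimality gap by half the squared Newton decrement. For self-concordant functions, the decrement is a known certificate of attainment [18], but no self-concordance is assumed here. The last step is related to the passage from quadratic growth to Hessian nondegeneracy in [20].

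**Lemma 2.** *Let $g\in C^2(R^m)$ be convex with $\inf g=0$, and suppose that*
$$\nabla g(y)+\nabla^2g(y)p=0\quad\Longrightarrow\quad g(y)\le\tfrac12p^T\nabla^2g(y)p.\tag{7}$$
*Let $E_g=\{d:d^T\nabla g(y)=0\text{ for all }y\}$. Then $g$ has exactly one minimizer $a$ in $E_g^\perp$, and $\ker\nabla^2g(a)=E_g$.*

**Proof.** The function $g$ is invariant under translations by $E_g$, and its restriction to $E_g^\perp$ satisfies the same hypotheses. The case $E_g=R^m$ is trivial, so we may assume $E_g=\{0\}$.

The domain of the convex conjugate of $g$ contains $0$ and all gradients of $g$, which span $R^m$. Its interior $U$ is therefore nonempty. For $s\in U$, the function $g(y)-s^Ty$ has bounded level sets, and $rs\in U$ for $0<r\le1$.

By Sard's theorem, the critical values of the $C^1$ map $\nabla g:R^m\to R^m$ form a null set, which is $\sigma$-compact. By Fubini's theorem, almost every $s\in U$ has the property that $rs$ is a regular value for almost every $r\in(0,1)$. Fix such an $s$. For $0<r\le1$, choose $y_r$ with $\nabla g(y_r)=rs$, and put
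$$\psi(r)=g(y_r),\qquad\sigma(r)=s^Ty_r.$$
For $r<r'$, convexity gives
$$r[\sigma(r')-\sigma(r)]\le\psi(r')-\psi(r)\le r'[\sigma(r')-\sigma(r)].\tag{8}$$
Hence $\sigma$ and $\psi$ are nondecreasing.

Let $rs$ be a regular value, and put $H=\nabla^2g(y_r)$. The fibres of $\nabla g$ are convex, so a fibre with an isolated point is a singleton. By the inverse function theorem, $y_r$ is therefore differentiable at $r$ with derivative $H^{-1}s$. Taking $p=-rH^{-1}s$ in (7), we get
$$2\psi(r)\le r^2s^TH^{-1}s=r\psi'(r).$$
If $\psi(r)>0$, then $\log\psi$ is finite and nondecreasing on $[r,1]$. Its increment is at least the integral of its derivative, so $\log\psi(1)-\log\psi(r)\ge-2\log r$. With $c=\psi(1)$, it follows that
$$\psi(r)\le cr^2\qquad(0<r\le1).$$

Now (8) gives $\sigma(r)-\sigma(r/2)\le2cr$. Summing over $r,r/2,r/4,\dots$ shows that $\sigma(0+)$ is finite and $\sigma(r)-\sigma(0+)\le4cr$. Since $g(y_r)-s^Ty_r\le c-\sigma(0+)$, the points $y_r$ are bounded. A cluster point $a_s$ as $r\downarrow0$ satisfies $g(a_s)=0$ and $s^Ta_s=\sigma(0+)$. Consequently, for all $y$,
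$$g(y)\ge g(y_r)+rs^T(y-y_r)\ge rs^T(y-a_s)-4cr^2.$$

Let $d\in\ker\nabla^2g(a_s)$, so that $g(a_s+td)=o(t^2)$. Put $y=a_s+td$ and $r=\varepsilon t$, and let $t\downarrow0$. This gives $s^Td\le4c\varepsilon$ for every $\varepsilon>0$. The same holds for $-d$. Therefore
$$s\perp\ker\nabla^2g(a_s)\qquad\text{for almost every }s\in U.\tag{9}$$

If $a'$ is any minimizer, then $\nabla g$ vanishes on the segment $[a_s,a']$, so $a'-a_s\in\ker\nabla^2g(a_s)$. By (9), the difference of two minimizers is orthogonal to almost every $s\in U$, and hence is zero. Thus $a_s=a$ does not depend on $s$, and (9) gives $\ker\nabla^2g(a)=\{0\}$. □

Now let $S_2=R^m$, fix $\bar x\in C_1$, and define
$$E=\{d:\nabla_{yy}K_i(\bar x,y)d=0\text{ for all }i\text{ and }y\}.$$
For $d\in E$, the vector $Bd=(d^T\nabla_yK_i(\bar x,y))_{i=1}^k$ does not depend on $y$, and
$$K(\bar x,y+d)=K(\bar x,y)+Bd.\tag{10}$$
Thus $E_0=\{d\in E:Bd=0\}$ consists of the *directions of constancy* of $K(\bar x,\cdot)$, that is, the $d$ with $K(\bar x,y+td)=K(\bar x,y)$ for all $y$ and $t$.

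**Lemma 3.** *Let $S_2=R^m$, let (H2) hold, and let $\lambda\in\Delta^\circ$ satisfy $\varphi_\lambda(\bar x)<\infty$.*

*(i) There is $y^0\in\operatorname{cl}(C_2+E)$ such that $(\bar x,y^0,\lambda,0)$ is feasible for (WP),*
$$\lambda^TF(\bar x,y^0,\lambda,0)=\varphi_\lambda(\bar x)\quad\text{and}\quad\ker\nabla_{yy}L_\lambda(\bar x,y^0)=E.$$

*(ii) Suppose that $\zeta\in R^k$ satisfies $\mu^T\zeta\le\varphi_\mu(\bar x)$ for all $\mu\in\Delta$, with equality at $\mu=\lambda$. Then $y^0$ can be chosen so that, in addition,*
$$F(\bar x,y^0,\lambda,0)=K(\bar x,y^0)=\zeta,\qquad(y^0)^T\nabla_yL_\lambda(\bar x,y^0)=0.$$

**Proof.** We suppress $\bar x$. Each $K_i$ is concave by Remark 1.

(i) Separate the convex sets $\{(y,t):t<L_\lambda(y)\}$ and $C_2\times[\varphi_\lambda,\infty)$. The hyperplane is not vertical, because $L_\lambda$ is finite on $R^m$. We obtain an affine function $w^Ty+c$ that majorizes $L_\lambda$ and is at most $\varphi_\lambda$ on $C_2$. Hence $w\in C_2^*$, $c\le\varphi_\lambda$, and
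$$g(y):=\varphi_\lambda+w^Ty-L_\lambda(y)\ge0.$$
For any sequence $v_j\in C_2$ with $L_\lambda(v_j)\to\varphi_\lambda$, we have $g(v_j)\le\varphi_\lambda-L_\lambda(v_j)\to0$. So $\inf g=0$.

If $\nabla g(y)+\nabla^2g(y)p=0$, then $(\bar x,y,\lambda,p)$ is feasible with $W=w$. For this point, (2) is exactly the inequality in (7). Thus Lemma 2 applies.

Moreover, $E_g=E$. Along a direction in $E$, the function $g$ is affine and nonnegative, hence constant. Conversely, $d\in E_g$ gives $\sum_i\lambda_id^T\nabla_{yy}K_id=0$ everywhere. Since $\lambda>0$ and the Hessians are negative semidefinite, $d\in E$.

Let $a$ be the minimizer from Lemma 2, and let $a_j$ be the projection of $v_j$ onto $E^\perp$. Then $g(a_j)\to0$. A finite convex function with a unique minimizer has bounded level sets, so $a_j\to a$. Hence $a+E\subseteq\operatorname{cl}(C_2+E)$. Every $y^0\in a+E$ satisfies $g(y^0)=0$, $\nabla L_\lambda(y^0)=w$ and $\ker\nabla^2g(y^0)=E$. This proves (i).

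(ii) The set $K(C_2)-R^k_+$ is convex. Its support function is $\varphi_\mu$ at $\mu\in\Delta$, and is $+\infty$ at vectors with a negative component. So $\zeta$ lies in its closure, and we can choose $v_j\in C_2$ with $K(v_j)\geqq\zeta-e/j$. Since $\lambda^TK(v_j)\le\lambda^T\zeta$ and $\lambda>0$, we get $K(v_j)\to\zeta$.

Use this sequence in the proof of (i). By (10), $B(v_j-a_j)\to\zeta-K(a)$. The subspace $B(E)$ is closed, so $Bd=\zeta-K(a)$ for some $d\in E$. Then $y^0=a+d$ satisfies $K(y^0)=\zeta$, and $g(y^0)=0$ gives $w^Ty^0=0$. □

**Theorem 2** (Strong duality). *Let $S_2=R^m$, and let $\bar z=(\bar x,\bar y,\bar\lambda,\bar p)$ be a weakly efficient solution of (WP) with value $\bar F$. Assume that*

*(i) (H2) holds;*

*(ii) each $\nabla_{xx}K_i$ is positive semidefinite on $C_1\times C_2$, and each $K_i(x,\cdot)$ is concave for all $x$ near $\bar x$;*

*(iii) for every $\gamma\in\Delta$ and every direction of constancy $d\in C_2\setminus\{0\}$ of $K(\bar x,\cdot)$, there is $x\in C_1$ such that $L_\gamma(x,td)\to-\infty$ as $t\to\infty$.*

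*Then the following statements are equivalent.*

*(a) The function $\chi(\lambda)=\varphi_\lambda(\bar x)-L_\lambda(\bar x,\bar y)$ attains its minimum over $\Delta$ at some point of $\Delta^\circ$.*

*(b) There are $\bar v\in C_2$ and $\alpha\in\Delta$ such that $(\bar x,\bar v,\alpha,0)$ is feasible for both $(\mathrm{WP}_\alpha)$ and $(\mathrm{WD}_\alpha)$, both objectives equal $\bar F$ there, and*
$$\nabla_yL_\alpha(\bar x,\bar v)=\nabla_yL_{\bar\lambda}(\bar x,\bar v).\tag{11}$$

*(c) For some $\alpha\in\Delta$, the program $(\mathrm{WD}_\alpha)$ has a feasible point with $u=\bar x$ and $G\geqq\bar F$.*

*If these statements hold and $\bar z$ is properly efficient, one can take $\alpha>0$ in (b). Under (H1), the point in (b) is weakly efficient for $(\mathrm{WD}_\alpha)$.*

**Proof.** The function $\delta(\lambda)=\varphi_\lambda(\bar x)-\lambda^T\bar F$ differs from $\chi$ by a constant on $\Delta$, because $\bar F-K(\bar x,\bar y)$ is a multiple of $e$. By (2), $\delta(\bar\lambda)\le0$.

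Clearly (b) implies (c). Let $(\bar x,v,\alpha,q)$ be as in (c). Then $\bar x^TV\ge0$ and $q^T\nabla_{xx}L_\alpha(\bar x,v)q\ge0$, so $\bar F\leqq G\leqq K(\bar x,v)$. Hence $\delta\ge0$ on $\Delta$, and $\bar\lambda$ is a minimizer. This proves (a).

Now assume (a). Take $A$ as in (3) if $\bar z$ is properly efficient, and $A=\Delta$ otherwise.

*Step 1: reduction to $p=0$.* Let $\lambda'\in\Delta^\circ$ minimize $\delta$, so that $\delta(\lambda')\le0$. Lemma 3(ii) applies to $\lambda'$ and $\zeta=\bar F+\delta(\lambda')e$, and gives a feasible point of (WP) with value $\zeta$. Weak efficiency forces $\delta(\lambda')=0$. Therefore
$$\delta\ge0\text{ on }\Delta,\qquad\delta(\bar\lambda)=0.\tag{12}$$

Apply Lemma 3(ii) again, now to $\bar\lambda$ and $\zeta=\bar F$. Let $y^0$ be the resulting point, and put $w=\nabla_yL_{\bar\lambda}(\bar x,y^0)$.

A translation by $d\in E_0$ changes neither $K(\bar x,\cdot)$ nor its derivatives, and $w^Td=\bar\lambda^TBd=0$. So for every $y\in y^0+E_0$, the point $(\bar x,y,\bar\lambda,0)$ is feasible with value $\bar F$, and is therefore $A$-minimal. It also satisfies
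$$\nabla_yL_{\bar\lambda}(\bar x,y)=w,\qquad w^Ty=0,\qquad\ker\nabla_{yy}L_{\bar\lambda}(\bar x,y)=E.\tag{13}$$

*Step 2: the $x$-gradient along $E$.* Let $d\in E$ and $y\in R^m$. The function
$$x\mapsto K_i(x,y)+d^T\nabla_yK_i(x,y)-K_i(x,y+d)$$
is nonnegative near $\bar x$ by (ii), and vanishes at $\bar x$ by (10). Its gradient at $\bar x$ is therefore zero:
$$\nabla_xK_i(\bar x,y+d)=\nabla_xK_i(\bar x,y)+\nabla_{xy}K_i(\bar x,y)d.\tag{14}$$
Thus $\nabla_xK_i(\bar x,\cdot)$ is affine on each coset of $E$. In particular, for $d\in E$, the vector $\nabla_{xy}K_i(\bar x,y)d$ is unchanged when $y$ is translated by an element of $E$. For $\gamma\in\Delta$, write
$$c_\gamma=\nabla_xL_\gamma(\bar x,y^0),\qquad J_\gamma=\nabla_{xy}L_\gamma(\bar x,y^0).$$

*Step 3: an a priori bound.* We claim that
$$J_\gamma d\notin P\qquad\text{for all }\gamma\in\Delta\text{ and all nonzero }d\in C_2\cap E_0.\tag{15}$$
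Take $x$ from (iii). For some $t_0$ we have $\rho:=d^T\nabla_yL_\gamma(x,t_0d)<0$. Fix $v\in C_2$ and let $t\ge0$. Concavity in $y$, which follows from (H2), gives
$$L_\gamma(x,v+td)\le\text{const}+t\rho.$$
Convexity in $x$, together with $d\in E_0$ and (14), gives
$$L_\gamma(x,v+td)\ge\text{const}+t(x-\bar x)^T\nabla_{xy}L_\gamma(\bar x,v)d.$$
Hence $(x-\bar x)^T\nabla_{xy}L_\gamma(\bar x,v)d\le\rho$ for all $v\in C_2$. By Step 2 and continuity, this extends to $v\in\operatorname{cl}(C_2+E)$, and in particular to $y^0$. This proves (15).

It follows that there is $\kappa>0$ such that, for all $\gamma\in\Delta$, $c\in R^n$ and $b\in E_0$,
$$y^0+b\in C_2,\quad c+J_\gamma b\in P\quad\Longrightarrow\quad\|b\|\le\kappa(1+\|c\|).\tag{16}$$
Otherwise there are such triples with $\|b_j\|>j(1+\|c_j\|)$, and a cluster point of $(\gamma_j,b_j/\|b_j\|)$ contradicts (15).

*Step 4: a multiplier map.* Let
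$$A_0=\{\alpha\in A:\nabla_yL_\alpha(\bar x,y^0)=w\}.$$
For $d\in E_0$, let $\Gamma(d)$ be the set of all $b\in E_0$ such that $y^0+b\in C_2$ and
$$c_\alpha+J_\alpha d+J_{\bar\lambda}(b-d)\in P\quad\text{for some }\alpha\in A_0.\tag{17}$$
For fixed $d$ these conditions are convex in $(\alpha,b)$, so $\Gamma(d)$ is convex. The graph of $\Gamma$ is closed because $A_0$ is compact. By (16) with $\gamma=\bar\lambda$, the map $\Gamma$ sends bounded sets to bounded sets.

To see that $\Gamma(d)\ne\emptyset$, apply Lemma 1 at $y=y^0+d$. By (4) and (13), $h\in E$ and $w^Th=0$. By (5), the components of $Bh$ are equal. Since $\bar\lambda^TBh=w^Th=0$, they all vanish, so $h\in E_0$.

If $\theta=0$, then $h=\beta$ is a nonzero element of $C_2\cap E_0$. By (6) and Step 2, $J_{\bar\lambda}h\in P$, contrary to (15). We may therefore take $\theta=1$. Then (4) gives $\alpha\in A_0$, and $b=d+h$ satisfies $y^0+b=\beta\in C_2$. By Step 2, (6) is exactly (17). Hence $b\in\Gamma(d)$.

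*Step 5: a fixed point.* We use the truncation device of Schaefer [21]. Let $R_0=\kappa(1+\max_{\alpha\in\Delta}\|c_\alpha\|)$, and let $\pi$ be the radial projection of $E_0$ onto its closed ball of radius $R_0$.

The map $\Gamma\circ\pi$ has a closed graph and nonempty convex values, all contained in one closed ball of $E_0$. Kakutani's theorem [15] states that such a map from a compact convex set to itself has a fixed point. So there is $b\in\Gamma(\pi b)$.

Write $\pi b=\tau b$ with $0<\tau\le1$. Then (17) reads
$$c_\alpha+J_\gamma b\in P,\qquad\gamma=\tau\alpha+(1-\tau)\bar\lambda\in\Delta.$$
By (16), $\|b\|\le R_0$, so $\pi b=b$. Put $\bar v=y^0+b\in C_2$. From (14) and (17),
$$\nabla_xL_\alpha(\bar x,\bar v)=c_\alpha+J_\alpha b\in P.$$
By the second description of $P$, the point $(\bar x,\bar v,\alpha,0)$ is feasible for $(\mathrm{WD}_\alpha)$, with value $K(\bar x,\bar v)=\bar F$. Since $\alpha\in A_0$ and $b\in E_0$, (11) holds. By (13), the same point is feasible for $(\mathrm{WP}_\alpha)$ with value $\bar F$.

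This proves (b) with $\alpha\in A$, so $\alpha>0$ in the properly efficient case. Finally, under (H1), Theorem 1 gives $\alpha^TG\le\alpha^T\bar F$ at all feasible points of $(\mathrm{WD}_\alpha)$, which proves weak efficiency. □

**Remark 3.**

(i) Assumption (ii) follows from (H1) and from (H2) required for all $x\in S_1$, the range used in [1, Definition 4].

(ii) Assumption (iii) is vacuous under (A1), since then $E=\{0\}$. For a Lagrangian kernel $f(x)+[y^Tg(x)]e$ with $C_2=R^m_+$, it follows from Slater's condition that $g(x)<0$ for some $x\in C_1$.

(iii) By (11), $\alpha=\bar\lambda$ whenever the vectors $\nabla_yK_i(\bar x,\bar v)$ are affinely independent.

(iv) Condition (a) involves only $K(\bar x,\cdot)$, $C_2$ and $\bar y$. It says that the Lagrange dual of the Pascoletti–Serafini problem [19]
$$\max\{t:K(\bar x,v)\geqq K(\bar x,\bar y)+te,\ v\in C_2\}$$
has a positive solution.

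The next theorem allows arbitrary open sets $S_1,S_2$, and its feasibility statement needs no convexity.

**Theorem 3** (Strong duality for $\bar p=0$). *Let $\bar z=(\bar x,\bar y,\bar\lambda,0)$ be a weakly efficient solution of (WP) satisfying (A1). Then statement (b) of Theorem 2 holds with $\bar v=\bar y$, and $\bar F=K(\bar x,\bar y)$. One can take $\alpha>0$ if $\bar z$ is properly efficient, and $\alpha=\bar\lambda$ if the vectors $\nabla_yK_i(\bar x,\bar y)$ are affinely independent. If the hypotheses of Theorem 1 hold at all feasible points of $(\mathrm{WP}_\alpha)$ and $(\mathrm{WD}_\alpha)$, then $(\bar x,\bar y,\alpha,0)$ is weakly efficient for $(\mathrm{WD}_\alpha)$.*

**Proof.** Choose $A$ as before and apply Lemma 1 at $\bar z$. By (A1), $h=0$, so $\beta=\theta\bar y$ and $\theta>0$. Hence $\bar y\in C_2$. Relations (4) give $\bar y^Tw=0$ and (11), while (6) gives $\nabla_xL_\alpha(\bar x,\bar y)\in P$. This is (b). The remaining claims follow from $\alpha\in A$, (11) and Theorem 1. □

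By Remark 2(i), Theorem 3 contains [1, Theorem 2], with the condition on $\eta$ read as in Remark 1.

Passing to the kernel $\tilde K(y,x)=-K(x,y)$ and exchanging the cones turns (WD) into (WP). The following is therefore Theorem 2 applied to $\tilde K$. Theorem 3 has a converse in the same way.

**Theorem 4** (Converse duality). *Let $S_1=R^n$, and let $(\bar u,\bar v,\bar\lambda,\bar q)$ be a weakly efficient solution of (WD) with value $\bar G$. Assume that*

*(i) (H1) holds;*

*(ii) each $\nabla_{yy}K_i$ is negative semidefinite on $C_1\times C_2$, and each $K_i(\cdot,v)$ is convex for all $v$ near $\bar v$;*

*(iii) for every $\gamma\in\Delta$ and every direction of constancy $d\in C_1\setminus\{0\}$ of $K(\cdot,\bar v)$, there is $v\in C_2$ such that $L_\gamma(td,v)\to+\infty$ as $t\to\infty$.*

*Then some $(\mathrm{WP}_\alpha)$, $\alpha\in\Delta$, has a feasible point $(\bar x,\bar v,\alpha,0)$ with value $\bar G$ if and only if*
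$$\lambda\mapsto L_\lambda(\bar u,\bar v)-\inf_{x\in C_1}L_\lambda(x,\bar v)$$
*attains its minimum over $\Delta$ in $\Delta^\circ$. In that case the point can be chosen so that $\alpha>0$ if the dual solution is properly efficient, and so that it is weakly efficient for $(\mathrm{WP}_\alpha)$ if (H2) holds.*

## 4. Special cases and examples

**Proposition 1.** *Let $S_2=R^m$, let (H2) hold, and let $\bar z$ be weakly efficient for (WP). Condition (a) holds in each of the following cases:*

*(i) the differences $K_i(\bar x,\cdot)-K_1(\bar x,\cdot)$ are constant, in particular if $k=1$;*

*(ii) each $K_i(\bar x,\cdot)$ is a polynomial of degree at most two;*

*(iii) $\varphi_\lambda(\bar x)=+\infty$ for all $\lambda\in\Delta\setminus\Delta^\circ$.*

*Under (A1), condition (a) is equivalent to $\bar\lambda^T\bar F=\varphi_{\bar\lambda}(\bar x)$, and this equality holds if $\bar p=0$.*

**Proof.** In case (i), $\chi$ is constant. In case (iii), $\chi$ is lower semicontinuous on the compact set $\Delta$, finite at $\bar\lambda$, and infinite outside $\Delta^\circ$.

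For the other claims, note that a feasible point $(\bar x,\bar y,\lambda,p)$ has value $K(\bar x,\bar y)+te$ for some $t$. Let $\bar t$ correspond to $\bar z$. By (2) and weak efficiency,
$$t\ge\chi(\lambda),\qquad t\ge\bar t.\tag{18}$$

In case (ii), let $\lambda\in\Delta^\circ$ with $\chi(\lambda)<\infty$. Take $y^0$ from Lemma 3(i) and put $p=y^0-\bar y$. Taylor's formula is exact, so $W=\nabla_yL_\lambda(\bar x,y^0)\in C_2^*$ and
$$\lambda^TF(\bar x,\bar y,\lambda,p)=L_\lambda(\bar x,y^0)-W^Ty^0=\varphi_\lambda(\bar x).$$
Hence $\chi(\lambda)=t\ge\bar t\ge\chi(\bar\lambda)$. So $\bar\lambda$ minimizes the convex function $\chi$ on $\Delta^\circ$, and therefore on $\Delta$.

Now assume (A1). Step 1 of Theorem 2 does not use assumptions (ii) and (iii) of that theorem, so (a) implies the stated equality by (12).

Conversely, the equality means that $\chi(\bar\lambda)=\bar t$. For $\lambda$ near $\bar\lambda$, solve for $p$ so that $W$ keeps its value at $\bar z$. The resulting $t(\lambda)$ is differentiable and, by (18), minimal at $\bar\lambda$. Given $\mu\in\Delta$, put $\lambda_s=\bar\lambda-s(\mu-\bar\lambda)$ for small $s>0$. By convexity and (18),
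$$s[\chi(\mu)-\chi(\bar\lambda)]\ge\chi(\bar\lambda)-\chi(\lambda_s)\ge t(\bar\lambda)-t(\lambda_s)=o(s).$$
Thus $\chi(\mu)\ge\chi(\bar\lambda)$.

Finally, if $\bar p=0$, Theorem 3 gives $\bar y\in C_2$ and $\bar F=K(\bar x,\bar y)$. Together with (2), this yields the equality. □

**Corollary 1.** *Let $S_2=R^m$, let (H1) and (H2) hold, and let each $K_i(x,\cdot)$ be concave for $x\in S_1$. Suppose that $k=1$, or that $K$ has degree at most two in $y$. Then every weakly efficient solution of (WP) that satisfies assumption (iii) of Theorem 2 has the same value as a weakly efficient solution $(\bar x,\bar v,\alpha,0)$ of some $(\mathrm{WD}_\alpha)$, $\alpha\in\Delta$.*

**Proof.** Combine Remark 1, Proposition 1 and Theorem 2. □

**Remark 4.** The quadratic case covers Mond's original second order convexity [17] on $R^m$, in which (1) holds for all $a,b$ with $\eta=a-b$ (cf. [24]). Taking $r=a-b$ shows that $f$ majorizes each of its second order Taylor polynomials. This property passes to mollifications of $f$. Their third differentials are then nonnegative cubic forms, and hence vanish. So $f$, their limit, is quadratic.

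In the examples, $S_1=C_1=R$ and $S_2=R^m$.

**Example 1** (The point and the weight must be allowed to change). Let $C_2=R\times R_+$ and
$$K(x,y)=\big(x^2,(x-1)^2\big)^T+\big[-y_1^2+y_2(x-1)\big]e.$$
Feasibility for (WP) means $p_1=-y_1$, $x\le1$ and $\lambda\in\Delta^\circ$, and then $F=(x^2,(x-1)^2)^T$. Every feasible point with $0\le\bar x\le1$ is efficient.

Assumptions (A1) and (A2) fail at all these points, and (A4) fails whenever $\bar p\ne0$. Corollary 1 applies to all of them. Assumption (iii) of Theorem 2 is vacuous for $\bar x<1$, and holds with $x=0$ for $\bar x=1$.

Let $(u,v,\alpha,q)$ be any dual feasible point with value $\bar F$. Theorem 1, with $x=\alpha_2$, gives
$$\alpha_1\alpha_2+(\bar x-\alpha_2)^2=\alpha^T\bar F\le\alpha_1\alpha_2.$$
So $\alpha=(1-\bar x,\bar x)^T$, whatever $\bar\lambda$ is. Also $\alpha^T\bar F\le L_\alpha(\bar x,v)\le\alpha^T\bar F-v_1^2$, so $v_1=0$, whatever $\bar y$ is. Hence Theorem 2 cannot assert $\alpha=\bar\lambda$ or $\bar v=\bar y$. The case $\bar x=0$ shows that efficiency alone does not give $\alpha>0$.

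**Example 2** (The qualification cannot be omitted). Let $k=1$, $C_2=R_+$ and $K=x+yx^2$. Hypotheses (H1) and (H2), assumption (ii) and condition (a) hold. Primal feasibility forces $x=0$, with value $0$. Dual feasibility means $v>0$ and $1+2v(u+q)=0$, and then $G=-1/(4v)<0$. Only assumption (iii) fails.

**Example 3** (Condition (a) can fail at an efficient solution). Let $C_2=R$, $r=\sqrt{1+y^2}$ and
$$f_1(y)=r-1,\qquad f_2(y)=\tfrac12y^2,\qquad K_i(x,y)=\tfrac12x^2-f_i(y).$$
Hypothesis (H1) is clear. Since $f_i''>0$, the right side of (1) is largest when its free vector equals $\eta$. We have $f_i\ge0$ and
$$f_1-yf_1'+\tfrac12y^2f_1''=-\frac{(r-1)^2(2r+1)}{2r^3}\le0,\qquad f_2-yf_2'+\tfrac12y^2f_2''=0.\tag{19}$$
So (H2) holds with $\eta=-y$. The Hessians in $y$ are negative everywhere, so all assumptions of Theorem 2 hold.

Write $f=(f_1,f_2)^T$ and $f_\lambda=\lambda^Tf$. A feasible point has $f_\lambda'+f_\lambda''p=0$ and
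$$F=\tfrac12x^2e-f(y)+\max_{s\in R}\big(-f_\lambda'(y)s-\tfrac12f_\lambda''(y)s^2\big)e.$$
This is the subproblem of the multiobjective Newton method of Fliege et al. [6] for a fixed weight. At $s=-2yr^2/(r^2+r+1)$, the number $f_i's+\frac12f_i''s^2$ is the same for $i=1,2$. Substituting this $s$ gives $F\geqq\Phi(r)$, where
$$\Phi_1(r)=(r-1)\Big[2\Big(\frac{r^2+r}{r^2+r+1}\Big)^2-1\Big],\qquad\Phi_2(r)=-\frac{r^2-1}2\Big(\frac{r^2-r-1}{r^2+r+1}\Big)^2.$$

The point
$$\bar x=0,\qquad\bar y=2\sqrt2,\qquad\bar\lambda=\big(\tfrac{15}{26},\tfrac{11}{26}\big)^T,\qquad\bar p=-\tfrac{18}{13}\bar y$$
is feasible, with value $\bar F=\Phi(3)=(238/169,\,-100/169)^T$. For $r>3$ we have $\Phi_1(r)>\Phi_1(3)$. On $[1,3]$, the fraction $(r^2-r-1)/(r^2+r+1)$ increases from $-1/3$ to $5/13$, so $\Phi_2(r)>\Phi_2(3)$ for $r<3$. The point is therefore efficient.

Every dual feasible point, for any weight, has $u+q=0$ and $G=-f(v)\leqq0$. Since $\bar F_1>0$, none has the value $\bar F$. Thus (b) fails, and so does (a). In particular, Corollary 1 does not extend to all kernels with $k\ge2$.

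**Example 4** (The range of the condition on $\eta$). Let $k=1$, $C_2=R_+$, $g(y)=\sqrt{1+(y+1)^2}$ and $K=\frac12x^2-g(y)$. Put $\eta(v,y)=-y$ if $v,y\ge0$, and $\eta(v,y)=-1-y$ otherwise.

Then $g$ satisfies (1) for all $v,y\in R$. In the first case this holds because $g-yg'+\frac12y^2g''$ has derivative $\frac12y^2g'''\le0$ on $R_+$, and so is at most $g(0)\le g(v)$. In the second case it follows from (19) by translation. Also $\eta(v,y)+y\in C_2$ for all $v,y\in C_2$, as required in [1].

However, $(x,y,p)=(0,-1,1)$ is primal feasible with value $-3/2$, while $(u,v,q)=(0,0,0)$ is dual feasible with the larger value $-\sqrt2$. So weak duality fails when the condition on $\eta$ is imposed only on the cone.

## 5. Conclusion

For $C^2$ kernels defined for all $y$ and second order invex for every weight, we have characterized, under a Slater type qualification, the weakly efficient solutions of (WP) that have a dual solution with the same first component and value. The characterization uses no nonsingular Hessian, no independent gradients and no third derivatives. Its condition is automatic for scalar kernels and for kernels quadratic in $y$. The examples show that neither this condition nor the qualification can be deleted, and that the dual weight must be allowed to change.

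For a proper open subset $S_2$ of $R^m$, we have treated only the case of a nonsingular Hessian with $\bar p=0$. We also leave open whether condition (a) holds at every properly efficient solution.
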